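\documentclass{article}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{Robustness to incomplete information is not semi-algebraic,\\
even in bimatrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For every effectively closed set $C\subseteq[1,2]$ there is a family of
symmetric bimatrix games, with payoffs affine in a parameter
$\alpha\in[1,2]$, and a common strict Nash equilibrium that is robust to
incomplete information in the sense of Kajii and Morris exactly when
$\alpha\notin C$. Hence, for bimatrix games of a certain fixed size,
robustness is not a semi-algebraic property of the payoffs, and it is
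undecidable when the payoffs are integers. The games constructed are not
generic.
\end{abstract}

\section{Introduction}

A Nash equilibrium is robust to incomplete information \cite{KM} if it
survives all rare perturbations of the game, however they are correlated and
whatever the players privately know about them. Call a set $C\subseteq[1,2]$
\emph{effectively closed} if it is obtained from $[1,2]$ by removing a
recursively enumerable family of open intervals with rational endpoints. Our
result is:

\begin{theorem}\label{thm:main}
Let $C\subseteq[1,2]$ be effectively closed. There are square integer matrices
$A,B$ and a pure strategy $\bot$ with the following property. For every
$\alpha\in[1,2]$, the profile $(\bot,\bot)$ is a strict Nash equilibrium of
the symmetric bimatrix game with payoff matrix $A+\alpha B$, and it is robust
to incomplete information if and only if $\alpha\notin C$.
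\end{theorem}

\begin{corollary}\label{cor:main}
There is a fixed integer $\ell$ such that:
\begin{enumerate}
\item It is undecidable whether a given strict equilibrium of a given
symmetric $\ell\times\ell$ bimatrix game with integer payoffs is robust.
\item The set of $\ell\times\ell$ bimatrix games in which a specified pure
profile is a robust equilibrium is not semi-algebraic.
\end{enumerate}
\end{corollary}

To get the corollary, let $C$ consist of $1$ and of the numbers $1+1/k$ for
which the $k$th Turing machine runs forever. Then $(\bot,\bot)$ is robust in
the game $kA+(k+1)B$ exactly when that machine halts. Also, $C$ is countably
infinite, which no semi-algebraic set is. For another example, remove from
$[1,2]$ an interval around each rational, of total length $0.01$. The
resulting equilibrium is robust for every rational $\alpha$, yet it fails to
be robust on a set of $\alpha$ of measure at least $0.99$.

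Our starting point is the note of Miltersen \cite{Miltersen}, who proposed the
difficulty of verifying a refinement as a reason to doubt it. He showed that
verifying trembling hand perfection is NP-hard with three players, pointed out
that it is easy with two, and asked whether perfection has short certificates.
The problem is now known to be complete for the existential theory of the
reals \cite{Hansen}, and verifying properness with two players is NP-complete
\cite{HL}. Still, perfection is a semi-algebraic property \cite{BZ}, and it is
witnessed by lexicographic beliefs with a bounded number of levels
\cite{GK,CGP}. Corollary~\ref{cor:main} rules out anything of this kind for
robustness, already with two players. No finite system of polynomial
inequalities characterizes it. This remains true if the system may have
quantified real variables and may be chosen separately, and non-effectively,
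for each size of game.

Several sufficient conditions for robustness are known. Kajii and Morris
\cite{KM} gave two, in terms of unique correlated equilibria and of
$\mathbf p$-dominance, and Morris and Ui \cite{MU} gave one in terms of
generalized potentials. Oyama and Takahashi showed that maximizing a monotone
potential is necessary and sufficient in generic binary-action supermodular
games \cite{OT}, and for the extreme profiles of all binary-action
supermodular games \cite{OT2}. By the corollary, no condition expressible by
polynomial inequalities does the same for all bimatrix games.

Our proof also gives Theorem~\ref{thm:main} for robustness to \emph{canonical}
elaborations, the notion studied by Ui \cite{Ui}, which is weaker in general
\cite{Potential}. It borrows several ideas. Behavior spreads from type to type
as in Rubinstein's electronic mail game \cite{Rubinstein}, and we limit the
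spread by adding up incentive constraints, in the spirit of the critical path
result of \cite{KM}. Real numbers are written into tilings as balanced
sequences, following Kari \cite{Kari}.

Some questions remain. The number $\ell$ is very large, and our games have
exact ties, including strategies that are payoff equivalent for the player who
uses them. We make no claim about small games or generic games. We also leave
open whether the robust pure equilibria of games with integer payoffs can be
recursively enumerated.

\section{Proof}

We encode $C$ in a set of Wang tiles, and then encode the tiles in a game. We
may assume $C\ne\emptyset$, since otherwise a game with one strategy will do.
We write $[E]$ for the indicator of $E$.

First recall the definition from \cite{KM}. An \emph{elaboration} of a game
has the same pure strategies, a countable state space with a common prior, an
information partition for each player, and bounded state-dependent payoffs.
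The cells of positive probability are the \emph{types}. A type is
\emph{normal} if its owner has the original payoffs at all of its states. In
an \emph{$\varepsilon$-elaboration}, both players' types are normal with
probability at least $1-\varepsilon$. A pure equilibrium is \emph{robust} if
for each $\delta>0$ there is $\varepsilon>0$ such that every
$\varepsilon$-elaboration has a Bayesian Nash equilibrium, possibly mixed, in
which it is played with probability at least $1-\delta$. An elaboration is
\emph{canonical} if each type that is not normal is \emph{committed}, that is,
has a strictly dominant strategy.

\subsection*{The tiles}

A Wang tile over a finite set $\Gamma$ of colors is an element of $\Gamma^4$,
read as the colors of the four sides of a square. A tiling of a subset of
$\Z^2$ by $W\subseteq\Gamma^4$ puts a tile of $W$ at each point so that facing
sides have equal colors. We use the following theorem of Aubrun and Sablik
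\cite{AS} and of Durand, Romashchenko and Shen \cite{DRS}, which improves one
of Hochman \cite{Hochman}.

\begin{quote}
Let $Y\subseteq\{0,1\}^{\Z}$ be the set of sequences that avoid a given
recursively enumerable set of words. There are a finite tile set $W$ and a map
$b:W\to\{0,1\}$ such that the arrays $b\circ\tau$, for $\tau$ a tiling of
$\Z^2$, are exactly the arrays $(i,j)\mapsto y_i$ with $y\in Y$.
\end{quote}

Call $y\in\{0,1\}^\Z$ \emph{$\alpha$-balanced} if
$\bigl|\sum_{k\in I}y_k-|I|\log_2\alpha\bigr|\le1$ for every finite interval
$I$.

\begin{claim}\label{cl:tiles}
There are a finite tile set $W\subseteq\Gamma^4$ and a map $b:W\to\{0,1\}$
such that the arrays $b\circ\tau$ are exactly the arrays
$(i,j)\mapsto y_{i-j}$ in which $y$ is $\alpha$-balanced for some
$\alpha\in C$.
\end{claim}

\begin{proof}
Forbid a word if no $\alpha\in C$ satisfies the balance inequalities for all
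of its subwords. This says that a certain recursively enumerable family of
open intervals covers $[1,2]$, so by compactness the forbidden words can be
enumerated. Again by compactness, a sequence avoids them exactly when it is
$\alpha$-balanced for some $\alpha\in C$. Apply the theorem above, and shear
each tiling $\tau$ to $(i,j)\mapsto\tau(i-j,j)$. The sheared tilings are
defined by constraints on $2\times2$ blocks. Take the allowed blocks as the
new tiles, color each side by the two entries along it, and read the bit from
the lower left entry.
\end{proof}

\subsection*{The game}

\paragraph{Marks and symbols.}
The set of \emph{positions} is the torus $Q=(\Z/6\Z)^2$, and $N(q)$ is the set
of the four neighbors of $q$. A \emph{mark} is either a special element
$\circ$ or a position together with an element of $\Gamma^4$. If that element
is in $W$, we have a \emph{tile mark}. Two marks \emph{match} if both are
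$\circ$, or if they have adjacent positions and equal colors on the facing
sides. We will often use this fact:
\begin{equation}\label{eq:sep}
\text{for distinct marks $x,x'$ and any $q\in Q$, there is $p\in N(q)$ such
that no mark at $p$ matches both.}
\end{equation}
Indeed, if one of the two is not at $q$, then some $p\in N(q)$ is not adjacent
to it. Otherwise they differ on some side.

For a tile mark $x$ at $q$, put $\rho(x)=\alpha2^{-b(x)}\in[1/2,2]$. Let $w_x$
be the probability distribution on $N(q)$ that gives the left, upper, right
and lower neighbors weights proportional to $1,1,\rho(x),\rho(x)$. Each weight
lies in $[1/6,1/3]$. The left and lower neighbors together have weight $1/2$.

We define four sets of \emph{symbols}. Both $X_0$ and $X_1$ are the set of
marks. An element of $X_2$ is either $\circ$ or a position $q$ together with a
list of marks, one at each position of $N(q)$. An element of $X_3$ is either
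$\circ$ or a position $q$ together with a list of marks, one at each of the
nine positions of $N(N(q))$. We regard $\circ$ as having a position of its
own, outside $Q$. A symbol $x\in X_k$ \emph{agrees with} $x'\in X_{k-1}$ if
both are $\circ$, or if their positions are adjacent and
\begin{itemize}
\item for $k=1$, the two marks match;
\item for $k=2$, the mark $x'$ is in the list of $x$;
\item for $k=3$, the list of $x'$ is contained in the list of $x$.
\end{itemize}

\paragraph{Strategies.}
A player has the strategy $\bot$, one \emph{command} for each tile mark, and
the \emph{active} strategies. An active strategy consists of:
\begin{itemize}
\item a \emph{badge} and a \emph{claim}, each a tile mark;
\item either no \emph{complaint} or one of six complaints, described below;
\item a \emph{label}, which is a mark and a sign $\sigma\in\{-1,1\}$;
\item a \emph{response} in each of three quizzes, numbered $k=1,2,3$.
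\end{itemize}
A response in quiz $k$ is an \emph{answer} $x\in X_k$, or a \emph{challenge},
which is a set $R\subseteq Q$ meeting every $N(q)$. In quiz 1 the player may
also \emph{pass}.

An active strategy is \emph{sound} if its claim equals its badge and it makes
no complaint. Otherwise it is \emph{faulty}. At level $0$ it \emph{shows} the
mark in its label, and at level $k\ge1$ it shows its answer in quiz $k$, if it
gives one. The other strategies show nothing. For active $a$ and $a'$, we say
that $a'$ \emph{fits} $a$ if $a'$ is sound and its badge matches the claim of
$a$. Let $I_l,I_u,I_r,I_d$ indicate that $a'$ fits $a$ and that its badge is
to the left of, above, to the right of, or below the claim of $a$. All four
are zero if $a'$ is not active.

\paragraph{Payoffs.}
Let $g(a,a')$ be the payoff from playing $a$ against $a'$. The strategy $\bot$
always pays $0$, and a command always pays $-1$. An active strategy played
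against the command $x$ pays
\[
[\text{badge}=x]+[\text{claim}=x]+[\text{no complaint}].
\]
If $a$ is active and $a'$ is active or $\bot$, then
\begin{align*}
g(a,a')&=u(a,a')+\theta s_1+\theta^2s_2+\theta^3s_3,\qquad \theta=10^{-4},\\
u(a,a')&=-1+2(I_l+I_d)
-3\,[\text{$a'$ is faulty and the two claims have adjacent positions}]+\kappa .
\end{align*}
Here $\kappa=0$ if $a$ makes no complaint. The six complaints correspond to
the six expressions
\[
\pm(I_r-\rho I_l),\qquad \pm(I_d-I_r),\qquad \pm(I_u-I_l),
\]
where $\rho$ is evaluated at the claim of $a$. If $a$ complains, then $\kappa$
is the chosen expression when $a'$ fits $a$, and $\kappa=-12$ when it does
not.

The \emph{score} $s_k$ depends on the response of $a$ in quiz $k$ and on what
$a'$ shows at level $k-1$:
\begin{align*}
\text{answer $x$:}\quad&-[\text{$a'$ shows a symbol with which $x$ does not agree}],\\
\text{challenge $R$:}\quad&\tfrac1{12}\bigl([\text{$a'$ does not show $\circ$}]-\tfrac1{12}\bigr)
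-[\text{$a'$ shows a symbol with position in $R$}].
\end{align*}
In quiz 1 we add the \emph{fee} $\sigma'/3000$ to both lines, where $\sigma'$
is the sign of $a'$, and $\sigma'=1$ if $a'=\bot$. A pass scores $0$. Against
a command, all scores are taken to be $0$.

The payoffs are affine in $\alpha$ with rational coefficients, so after scaling
the matrix has the form $A+\alpha B$. Every score is less than $1$. Hence
every strategy other than $\bot$ has a negative payoff against $\bot$, and
$(\bot,\bot)$ is a strict equilibrium. A player's label never affects his own
payoff, and his badge does so only against a command.

Put $u(\bot,\cdot)=0$. Call $(a,a')$ \emph{tight} if both strategies are
$\bot$, or if both are sound and their badges match. When neither is a
command,
\begin{equation}\label{eq:sum}
u(a,a')+u(a',a)\le-[\text{$(a,a')$ is not tight}].
\end{equation}
Indeed, in a tight active pair, one player gets $1$ and the other $-1$. If
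neither strategy fits the other, each active player gets at most $-1$. In the
remaining case, up to symmetry, $a$ fits $a'$ and $a'$ is faulty. Then
$u(a,a')=-4$ and $u(a',a)\le3$.

The idea of the construction is as follows. By \eqref{eq:sum}, active play can
spread only with nothing to spare, so losses in the quizzes stop it. Whoever
selects the equilibrium is free to choose the labels. If the types form a
tiled grid, no choice of labels causes a loss. Conversely, if no choice causes
a loss, each type must know a tiling around itself. The complaints then tie
the frequency of the bits in that tiling to $\alpha$.

\subsection*{If $\alpha\notin C$, the equilibrium is robust}

We assume that $(\bot,\bot)$ is not robust and show that $\alpha\in C$. There
are $\delta>0$ and a sequence of $\varepsilon_n$-elaborations, with
$\varepsilon_n\to0$, all of whose equilibria play $(\bot,\bot)$ with
probability less than $1-\delta$. We usually suppress $n$, and we pass to
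subsequences when convenient. An event is \emph{negligible} if its probability
tends to $0$. We write \emph{a.a.s.} for ``outside a negligible event''.

Let $T$ be the disjoint union of the two sets of types. Draw a state from the
prior and one of the two players uniformly. Let $t$ be the type of that player
and $t'$ the type of his opponent. The pair $(t,t')$ is exchangeable.

\paragraph{Choosing the labels.}
A \emph{marking} $m$ assigns a mark to each type. Its \emph{defect} is
$d(m)=\E\,d_m(t)$, where
\[
d_m(t)=\Pr\bigl(\text{$m(t')$ does not match $m(t)$}\mid t\bigr)
+\sum_{p\in N(q)}\max\Bigl\{0,\ \tfrac16-\Pr\bigl(\text{$m(t')$ is at $p$}\mid t\bigr)\Bigr\}.
\]
Here $q$ is the position of $m(t)$, and the sum is omitted if $m(t)=\circ$.
The \emph{unpredictability} of $m$ on a set $S\subseteq T$ is
\[
U_S(m)=\inf_{y,z}\ \Pr\bigl(\text{$t,t'\in S$, and $y(t)$ disagrees with
$m(t')$ or $z(t)$ disagrees with $y(t')$}\bigr),
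\]
the infimum being over maps $y:S\to X_2$ and $z:S\to X_3$. It depends only on
the restriction of $m$ to $S$, and
\begin{equation}\label{eq:split}
0\le U_T(m)-U_S(m)-U_{T\setminus S}(m)\le\Pr(\text{exactly one of $t,t'$ is in $S$}).
\end{equation}

We choose markings $m$ with $d(m)\to0$ that are as unpredictable as possible,
in the sense that
\begin{equation}\label{eq:max}
d(m')\to0\quad\text{implies}\quad U_T(m')\le U_T(m)+o(1).
\end{equation}
To do so, let $V_n(k)$ be the supremum of $U_T$ over the markings of the $n$th
elaboration with defect at most $1/k$. Such markings exist, as the constant
marking $\circ$ has defect $0$. Pass to a subsequence on which
$V_n(k)\to V(k)$ for every $k$. The numbers $V(k)$ decrease to a limit $V$.
Letting $k$ grow slowly with $n$, we find markings with $d(m)\to0$ and
$U_T(m)\to V$. If $d(m')\to0$, then $\limsup U_T(m')\le V(k)$ for every $k$.
This gives \eqref{eq:max}.

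Choose $\xi\in(0,1]$ with $\xi\to0$ and $(d(m)+\varepsilon)/\xi\to0$. Restrict
each normal type $t$ as follows. Whenever it is active, its label consists of
$m(t)$ and a sign with mean $\xi$, drawn independently of everything else. The
restricted game has countably many types, finitely many strategies for each,
and bounded payoffs, so it has an equilibrium by the fixed point theorem of
Glicksberg \cite{Glicksberg}. Normal types are indifferent between labels, so
this is also an equilibrium of the elaboration. We fix it from now on.

Let $a$ and $a'$ be the strategies played by $t$ and $t'$. Given $t$, the
strategy $a$ is independent of $(t',a')$. Normal types never play commands,
which are strictly dominated. Call an outcome \emph{bad} unless both types are
normal and $(a,a')$ is tight. Let $\beta$ be the probability of a bad outcome,
and let $\beta(t,a)$ be its conditional probability given $(t,a)$.

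For $k=0,1,2,3$, let $F_k$ be the event that $a$ is active and at least one of
the following happens:
\begin{itemize}
\item $a$ does not show at level $k$ a symbol with the same position as
$m(t)$;
\item $k\ge1$, and $a$ gives an answer in quiz $k$ that disagrees with a
symbol shown by $a'$ at level $k-1$.
\end{itemize}
Put $Z_k=\Pr(F_k)$. Note that $Z_0\le\varepsilon$.

\begin{claim}\label{cl:vanish}
The numbers $\beta,Z_1,Z_2,Z_3$ tend to $0$.
\end{claim}

\begin{proof}
For a normal type $t$, the answer $m(t)$ in quiz 1 has expected score at least
\[
\xi/3000-d_m(t)-2\Pr(\text{$t'$ is not normal}\mid t).
\]
Here we use that an opponent playing $\bot$ causes no disagreement and pays
the largest fee. By Markov's inequality and the choice of $\xi$, this bound is
a.a.s.\ positive. So passing is negligible.

Fix $k\ge1$ and a pair $(t,a)$ in which $a$ is active and does not pass.
Ignore the fee for the moment, and put
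\[
h(t)=d_m(t)+\Pr\bigl(\text{$a'$ does not show at level $k-1$ a symbol with the
position of $m(t')$}\mid t\bigr).
\]
Suppose that $h(t)\le1/24$. If $m(t)=\circ$, then $a'$ shows $\circ$ with
probability at least $23/24$. If $m(t)$ is at $q$, then $a'$ shows each
position of $N(q)$ with probability at least $1/8$. In both cases every
challenge has expected score at most $-1/288$, and so does every answer whose
position is not that of $m(t)$. An answer with the position of $m(t)$ has
expected score $-\Pr(F_k\mid t,a)$. Without the fee no score exceeds $1/12$.
So, whatever the value of $h(t)$, the expected score is at most
\[
-\Pr(F_k\mid t,a)/288+24h(t).
\]
By exchangeability, $\E\bigl([\text{$a$ is active}]\,h(t)\bigr)\le
d(m)+\beta+Z_{k-1}$. The expected fee of active players is at most
$\beta+o(1)$. Therefore
\[
\E\bigl([\text{$a$ is active}]\,s_k\bigr)\le-Z_k/288+24Z_{k-1}+25\beta+o(1).
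\]

Every normal type can secure $0$ by playing $\bot$, so
$\E\,g(a,a')\ge-o(1)$. By \eqref{eq:sum} and exchangeability, the term $u$
contributes at most $-\beta/2+o(1)$ to this expectation. Hence
\[
\Bigl(\frac12-75\theta\Bigr)\beta
+\Bigl(\frac1{288}-24\theta\Bigr)\sum_{k=1}^3\theta^kZ_k\le o(1).
\]
Both coefficients are positive.
\end{proof}

Next we show that the badges are essentially a function of the types. We give
inactive strategies the badge $\circ$.

\begin{claim}\label{cl:badges}
There is a marking $c$, whose values are tile marks or $\circ$, such that
a.a.s.\ the badge of $a$ is $c(t)$ and $c(t)$ matches $c(t')$. Moreover, with
$S=\{t:c(t)\ne\circ\}$ and $q$ the position of $c(t)$,
\begin{equation}\label{eq:beliefs}
\E\Bigl([t\in S]\sum_{p\in N(q)}\bigl|\Pr(\text{$c(t')$ is at $p$}\mid t)-w_{c(t)}(p)\bigr|\Bigr)\to0 .
\end{equation}
\end{claim}

\begin{proof}
Suppose that $a$ is active, with badge $x$, and that $\beta(t,a)<1$. Then $t$
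is normal and $a$ is sound, so no complaint is profitable. The opponent fails
to fit with probability at most $\beta(t,a)$. Thus each of the six complaint
expressions has conditional expectation at most $12\beta(t,a)$, and
$I_l+I_u+I_r+I_d$ has conditional expectation at least $1-\beta(t,a)$. It
follows that the conditional expectations of $I_l,I_u,I_r,I_d$ are within
$O(\beta(t,a))$ of the four weights of $w_x$.

Fix a constant $0<\beta_0<1/14$ so small that these four expectations are at
least $1/7$ whenever $\beta(t,a)\le\beta_0$. Call any pair $(t,a)$ of positive
probability \emph{settled} if $\beta(t,a)\le\beta_0$. Unsettled pairs are
negligible, by Markov's inequality.

Two settled pairs with the same type have the same badge. Otherwise one of
them is active, with its badge at some $q$, and \eqref{eq:sep} gives
$p\in N(q)$ where no mark matches both badges. The opponent's badge would be
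at $p$ with probability at least $1/7$, and would match both badges with
probability more than $6/7$, which is impossible.

Let $c(t)$ be this common badge, or $\circ$ if $t$ belongs to no settled pair.
Then a.a.s.\ the two badges are $c(t)$ and $c(t')$ and the outcome is not bad.
Averaging the estimate of the first paragraph gives \eqref{eq:beliefs}.
\end{proof}

In particular $d(c)\to0$, and it is negligible that exactly one of $t,t'$ is
in $S$. Since $(\bot,\bot)$ has probability less than $1-\delta$, we also have
$\Pr(t\in S)\ge\delta-o(1)$.

\begin{claim}\label{cl:predict}
If $\tilde m$ is any sequence of markings with $d(\tilde m)\to0$, then
$U_S(\tilde m)\to0$.
\end{claim}

\begin{proof}
We first prove this for $m$ itself. By Claim~\ref{cl:vanish}, a.a.s.\ an
active $a$ gives in quiz 1 an answer that has the position of $m(t)$ and
matches $m(t')$. An answer with that position which differs from $m(t)$ fails
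to match $m(t')$ with conditional probability at least $1/6-d_m(t)$, by
\eqref{eq:sep}. So the answer is a.a.s.\ $m(t)$.

It follows from Claims~\ref{cl:vanish} and~\ref{cl:badges} that a.a.s., if
$t,t'\in S$, then both players give answers in all quizzes, the second answer
of $a$ agrees with $m(t')$, and the third answer of $a$ agrees with the second
answer of $a'$. Now draw one strategy for each type, independently, according
to the equilibrium. Let $y$ and $z$ record the second and third answers, with
$\circ$ where there is none. The expected value of the probability in the
definition of $U_S(m)$ tends to $0$. Hence $U_S(m)\to0$.

For general $\tilde m$, let $m'$ equal $\tilde m$ on $S$ and $m$ elsewhere.
Then
\[
d(m')\le d(\tilde m)+d(m)+2\Pr(\text{exactly one of $t,t'$ is in $S$})\to0 .
\]
By \eqref{eq:split} and \eqref{eq:max},
\[
U_S(\tilde m)+U_{T\setminus S}(m)\le U_T(m')\le U_T(m)+o(1)\le U_{T\setminus S}(m)+o(1).
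\qedhere
\]
\end{proof}

\paragraph{Recovering a tiling.}
For $v\in\Z^2$, let $T_v$ be the set of types $t$ for which $c(t)$ has
position $v\bmod6$. If $v'$ is adjacent to $v$, then \eqref{eq:beliefs} gives,
for all $D\subseteq T_v$,
\begin{equation}\label{eq:null}
\Pr(t\in D)\le6\Pr(t\in D,\ t'\in T_{v'})+o(1).
\end{equation}
A \emph{function at $v$} is a map, for each $n$, from $T_v$ to a fixed finite
set. Functions $f_v$ and $f_{v'}$ at adjacent points are \emph{linked} if
\[
\Pr\bigl(t\in T_v,\ t'\in T_{v'},\ f_v(t)\ne f_{v'}(t')\bigr)\to0 .
\]
By \eqref{eq:null}, two functions at $v$ that are linked to the same function
at $v'$ are a.a.s.\ equal.

\begin{claim}\label{cl:extend}
Suppose that a $\Gamma$-valued function $f_o$ at a point $o$ is linked to a
function at a neighbor of $o$. Then it extends to a family $(f_v)_{v\in\Z^2}$
in which the functions at any two adjacent points are linked.
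\end{claim}

\begin{proof}
We first extend it to the $3\times3$ square centered at $o$. Let $f_{o'}$ be
the function to which it is linked. Define a marking $\tilde m$ with the same
positions as $c$. A type $t\in T_o$ gets the color $f_o(t)$ on the side facing
$o'$, a type $t\in T_{o'}$ gets $f_{o'}(t)$ on the side facing $o$, and all
other sides get one fixed color. Then $d(\tilde m)\to0$. Take maps $y,z$
witnessing $U_S(\tilde m)\to0$.

If the list of $y(t)$ has a mark at $o\bmod6$, let $f^y(t)$ be the color of
that mark on the side facing $o'$. Otherwise define $f^y(t)$ arbitrarily.
Define $f^z$ from $z$ in the same way.

Let $v$ be a neighbor of $o$. A.a.s., if $t\in T_v$ and $t'\in T_o$, then
$y(t)$ lists $\tilde m(t')$. So $f^y$, as a function at $v$, is linked to
$f_o$. By \eqref{eq:null}, it is also negligible that $t\in T_v$ and $y(t)$
lists no mark at $o\bmod6$. Now let $v^*$ be a corner of the square adjacent
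to $v$. A.a.s., if $t\in T_{v^*}$ and $t'\in T_v$, then the list of $z(t)$
contains that of $y(t')$. So $f^z$ at $v^*$ is linked to $f^y$ at $v$. This is
the extension to the square.

Each new function is linked to a function at a neighbor, so the argument can
be repeated. In this way we obtain linked functions along the horizontal and
vertical lines through $o$. We then fill each quadrant one unit square at a
time, moving away from $o$. Suppose that the function at one corner is linked
to those at the two adjacent corners. Its extension to a $3\times3$ square
coincides a.a.s.\ with these two functions. So it supplies a function at the
fourth corner that is linked to both.
\end{proof}

For each $o\in\Z^2$ and each side, the color of $c(t)$ on that side is a
function at $o$. It is linked to the facing color at the neighboring point.
Apply Claim~\ref{cl:extend} to all four sides. We get a linked family of
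functions $f^o_v:T_v\to\Gamma^4$ in which $f^o_o(t)$ is the tile of $c(t)$.
For a finite box $\Lambda\subseteq\Z^2$, put $\Phi_v=(f^o_v)_{o\in\Lambda}$.
These functions also form a linked family.

For every $v$, it is negligible that $t\in T_v$ and $\Phi_v(t)$ is not a
tiling of $\Lambda$ by $W$. Indeed, the condition that the entry $o$ lies in
$W$ holds when $v=o$. The condition that adjacent entries $o,o'$ have equal
facing colors holds a.a.s.\ when $v=o$. This follows from \eqref{eq:null},
because for $t\in T_o$ and $t'\in T_{o'}$ these entries are a.a.s.\ the tiles
of $c(t)$ and $c(t')$. Finally, a condition that holds a.a.s.\ at one point
holds a.a.s.\ at its neighbors, by linkage and \eqref{eq:null}.

\paragraph{Recovering $\alpha$.}
Let $e=(1,0)$. For a tiling $\pi$ of $\Lambda$, put
\[
M_v(\pi)=\Pr\bigl(t\in T_v,\ t'\in T_{v+e},\ \Phi_v(t)=\pi\bigr).
\]
By linkage and exchangeability,
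$M_{v-e}(\pi)=\Pr(t\in T_v,\ t'\in T_{v-e},\ \Phi_v(t)=\pi)+o(1)$. If
$v\in\Lambda$ and $\Phi_v(t)=\pi$, then the tile of $c(t)$ is $\pi(v)$. So
\eqref{eq:beliefs} gives
\begin{equation}\label{eq:ratio}
M_v(\pi)=\alpha\,2^{-b(\pi(v))}M_{v-e}(\pi)+o(1)\qquad(v\in\Lambda).
\end{equation}
There are $36$ positions, so on a subsequence there is a point $o$ with
$\Pr(t\in T_o)\ge\delta/37$. By \eqref{eq:null}, for every box $\Lambda$ we
have $\sum_\pi M_o(\pi)\ge\delta/222-o(1)$.

Fix $L\ge1$, and let $\Lambda$ contain $o+ke$ for all $|k|\le L$. Let
$Y_+(\pi)$ be the sum of the bits $b(\pi(o+ke))$ over $0<k\le L$, and let
$Y_-(\pi)$ be their sum over $-L<k\le0$. Iterating \eqref{eq:ratio} gives
\[
\sum_\pi M_o(\pi)\bigl(\alpha^L2^{-Y_+(\pi)}+\alpha^{-L}2^{Y_-(\pi)}\bigr)
=\sum_\pi\bigl(M_{o+Le}(\pi)+M_{o-Le}(\pi)\bigr)+o(1)\le2+o(1).
\]
Thus some tiling $\pi$ of $\Lambda$ satisfies
\[
\alpha^L2^{-Y_+(\pi)}+\alpha^{-L}2^{Y_-(\pi)}\le500/\delta .
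\]
As $\Lambda$ is arbitrarily large, compactness gives a tiling of $\Z^2$ with
the same property. By Claim~\ref{cl:tiles}, its rows are $\alpha'$-balanced
for some $\alpha'\in C$. Hence both $(\alpha/\alpha')^L$ and
$(\alpha'/\alpha)^L$ are at most $1000/\delta$. Since $L$ is arbitrary and $C$
is closed, $\alpha\in C$.

\subsection*{If $\alpha\in C$, the equilibrium is not robust}

Put $\gamma=\log_2\alpha$ and
\[
y_k=\lfloor k\gamma\rfloor-\lfloor(k-1)\gamma\rfloor,\qquad
\mu_k=2^{k\gamma-\lfloor k\gamma\rfloor}\in[1,2).
\]
The sequence $y$ is $\alpha$-balanced, and $\mu_k=\alpha2^{-y_k}\mu_{k-1}$. By
Claim~\ref{cl:tiles} there is a tiling $\tau$ with $b(\tau(i,j))=y_{i-j}$. Let
$x_v$ be the mark with position $v\bmod6$ and tile $\tau(v)$.

Take $n\ge20$ and consider the grid $\{0,\dots,n\}^2$. Each grid edge with an
interior endpoint is a state, and its endpoints are the two types at that
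state. The point $(i,j)$ belongs to Player 1 if $i+j$ is even, and to Player 2
otherwise. An edge between the diagonals $i-j=k$ and $i-j=k+1$ has weight
$\mu_k$. The four edges at an interior point $v$ then have weights
proportional to $w_{x_v}$.

Interior types are normal. A boundary type $v$ is committed to a sound
strategy with badge $x_v$ that passes in quiz 1 and challenges in quizzes 2
and 3. For each interior $v$ we add one more state, at which $v$ meets a new
type committed to the command $x_v$. We weight this state so that $v$ assigns
it probability $1/n$. Normalizing the weights gives a finite canonical
$O(1/n)$-elaboration.

Fix any equilibrium of it. We show that $\bot$ is never played, which proves
that $(\bot,\bot)$ is not robust. Probabilities and expected scores below are
conditional on the state being a grid edge.

\begin{claim}\label{cl:sound}
In each quiz, every interior type has a response with nonnegative expected
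score.
\end{claim}

\begin{proof}
A player's three responses enter his payoff in separate terms. So every active
strategy used by an interior type has an optimal response in each quiz.

\emph{Quiz 1.} A pass scores $0$. We show in addition that at most one answer
is optimal. An optimal answer does at least as well as a pass, so it disagrees
with the opponent's mark with probability at most $1/3000$. If the opponent
shows $\circ$ with probability at least $1/2$, this leaves only the answer
$\circ$.

Otherwise, compare an optimal answer with a challenge $R$. Both receive the
same fee, so the opponent must show a position in $R$ with probability at
least $5/144>36/1080$. Therefore the positions shown with probability at most
$1/1080$ do not form a challenge. In other words, there is $q$ such that each
position of $N(q)$ is shown with probability more than $1/1080$. By
\eqref{eq:sep}, the disagreement probabilities of two distinct answers add up
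to more than $1/1080>2/3000$. They cannot both be optimal.

Consequently each grid type shows at most one symbol at level 1 with positive
probability. We call it the \emph{level 1 symbol} of the type, if it exists.

\emph{Quiz 2.} There are three cases for the level 1 symbols of the four
neighbors.
\begin{enumerate}
\item[(i)] All four exist and equal $\circ$. The answer $\circ$ scores $0$,
and all other answers score less.
\item[(ii)] All four exist, and their positions form a set $N(q)$. The answer
at $q$ that lists them scores $0$, and all other answers score less.
\item[(iii)] Neither holds. Then the positions that are never shown form a
challenge, and some neighbor never shows $\circ$. That challenge scores at
least $\frac1{12}(\frac16-\frac1{12})>0$, so no answer is optimal.
\end{enumerate}
A nonnegative score is available in each case. Also, each grid type has at
most one level 2 symbol. If this symbol is at $q\in Q$, then the type is
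interior, and the symbol lists the level 1 symbols of its four neighbors,
which occupy the four positions of $N(q)$.

\emph{Quiz 3.} Consider an interior type $v$ and the same three cases for the
level 2 symbols of its neighbors. Cases (i) and (iii) are as before. In case
(ii) it suffices to show that the four lists coincide wherever they overlap,
since their union is then an answer with score $0$.

The type $v$ is adjacent to all four neighbors, so it has a level 1 symbol
that occurs in all four lists. That symbol must be at $q$. Thus the lists
coincide at $q$.

Now take two neighbors of $v$ that form a right angle at $v$, and let $v^*$ be
the fourth corner of their unit square. Let their level 2 symbols be at $q+r$
and $q+r'$, where $r\ne r'$ are unit vectors. The level 1 symbol of $v^*$
occurs in both lists. It is not at $q$, because that entry belongs to $v$. In
$Q$, the positions $q+r$ and $q-r$ have no common neighbor other than $q$.
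Hence $r$ and $r'$ are perpendicular, and the two lists coincide at $q+r+r'$.
The four right angles at $v$ account for all four perpendicular pairs
$\{r,r'\}$, and there are no other overlaps.
\end{proof}

Consider an active strategy used by an interior type $v$, and let
$q=v\bmod6$. We determine its badge, complaint and claim in turn.

Its badge is $x_v$, because the badge matters only against the command.

It makes no complaint. Suppose first that its claim is $x_v$. If the neighbors
always fit, each complaint has expected value $0$, by the choice of weights. A
failure to fit only lowers this value. Suppose instead that its claim is not
$x_v$. By \eqref{eq:sep}, some neighbor never fits, so a complaint has
expected value at most $-12\cdot\frac16+2\cdot\frac56<0$. In both cases a
complaint also loses against the command.

Its claim is at $q$ or at $q+(1,1)$. For any other position, at most one
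neighbor can fit from the left or from below. The payoff is then at most
$(1-\frac1n)(-1+\frac23+3\theta)+\frac3n<0$, which is worse than $\bot$.
Moreover, a claim at $q$ equals $x_v$. Indeed, replacing another claim at $q$
by $x_v$ cannot lower $u$, and it gains against the command. So every active
strategy used by $v$ either is sound or has its claim at $q+(1,1)$.

We now show by induction on $i+j$ that each interior type $v=(i,j)$ plays a
sound strategy with probability one. Its left and lower neighbors do so, by
induction or by commitment. Its other two neighbors can be faulty only with
claims at $q+(2,1)$ and $q+(1,2)$, and these are not adjacent to $q$. So for a
sound strategy with badge $x_v$, the expected value of $u$ is
$-1+2\cdot\frac12=0$. By Claim~\ref{cl:sound}, such a strategy with optimal
responses has payoff at least $3/n$. It therefore beats $\bot$ and all
commands. It also beats every strategy with its claim at $q+(1,1)$. Only the
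right and upper neighbors can fit that claim from the left or from below, so
the expected value of $u$ is at most $0$, and the payoff against the command
is smaller. This completes the induction. Hence no type ever plays $\bot$.

The two parts together prove Theorem~\ref{thm:main}. The first covers all
elaborations and the second uses only canonical ones, so the theorem also
holds for robustness to canonical elaborations.

\end{document}
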